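# How Far Serial Dependence Can Replace Sparsity in Estimating a Stationary Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Gaussian time series that is an unknown, well-conditioned linear mixture of $p$ independent autoregressions of order $q$, observed at $T$ time points. Known rates for its stationary precision matrix match those for independent data, for which the squared Frobenius error without sparsity is of order $p^2/T$. We ask how much favorable latent spectra can lower this error. The criterion is the minimax risk when each latent spectral density is specified up to a factor of two.

For $T\ge\max(p,q+1)$, no choice of spectra gives a risk below $c_q\,p^{1+1/(2q)}/T$. For every $\eta>0$ and all large $q$, we construct spectra with risk at most $C_\eta\,p^{1+(1+\eta)/(2q)}/T$. An estimator that does not know the spectra attains this bound once $T$ exceeds the numerator by a factor of order $q^3\log^2(pq)$. Four is the smallest order that permits a polynomial gain over independent data. An order of size $\log p$ is necessary and sufficient for some spectra to give, for large $T$, the rate $p/T$ of a diagonal matrix. For all well-separated spectra and $T$ above an explicit threshold, we also determine the risk up to absolute constants.

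**Keywords:** Blind source separation, Latent autoregression, Local minimax risk, Stationary graph

## 1 Introduction

The stationary precision matrix $\Omega$ of a Gaussian time series records which variables are conditionally dependent at a given time. Roy, Roy and Ghosal (2024) estimate it in the Orthogonally-rotated Univariate Time series (OUT) model, where the observed series is a linear mixture of independent latent series. Ghosh, Roy, Roy and Ghosal (2025) take the latent series to be autoregressions of order $q$ and compare economies before and after the Great Recession. Their Theorem 1 gives the posterior contraction rate $(p+s)(\log p)/T$ in squared Frobenius norm, where $s$ is the sparsity level. Without sparsity this becomes $p^2(\log p)/T$.

Independent data are a special case of the model, so the worst-case risk cannot fall below $p^2/T$. This says little about the case for which the model is designed, in which the latent series behave differently from one another. Here we determine how much can be gained in that case.

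We show that the best possible risk has exponent
$$1+\frac{1+o(1)}{2q}\qquad(q\to\infty)$$
in $p$, in place of $2$. The lower bound holds for every configuration of latent spectra. The upper bound holds for an explicit configuration, and it applies already when $T$ is close to linear in $p$. Thus all $p(p+1)/2$ entries of a dense $\Omega$ can sometimes be estimated with vanishing *total* squared error from $p^{1+\epsilon}$ time points. We also show that orders $q\le3$ gain at most a factor of order $\log^2p$, whereas order four can give $p^{13/7}/T$ for large $T$.

The closest earlier work concerns blind source separation. For fixed $p$ and $T\to\infty$, the accuracy of separation is governed by integrated ratios of the latent spectra (Pham and Garat, 1997; Doron, Yeredor and Tichavský, 2007). It is therefore known that very different spectra are easy to separate. The efficiency of the sample variance of an autoregression is also classical (Porat, 1987). Together, these facts suggest the form of the rate in our Theorem 1. Growing dimensions are treated by eigenanalysis in Chang, Guo and Yao (2018). In a spatial version of the problem, Zhang, Hao and Yao (2022) identify the full mixing matrix under an eigengap condition that forces $p=o(T^{1/3})$. Our contributions are the nonasymptotic two-sided bound and the study of the best rate over all spectra of a given order, which we have not seen considered before.

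Section 2 explains the mechanism informally. Section 3 sets out the model, the favorable spectra and the estimators. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 Example and exploratory analysis

This section is heuristic and is not used in the proofs. Let $Z_1,Z_2$ be independent series with unit variances and spectral densities $f_1,f_2$. Suppose that we observe $Z_2$ and $Z_1+bZ_2$. Apply the filter that whitens $Z_1$ to both observed series and regress one on the other. The resulting estimate of $b$ has variance about $(T\int f_2/f_1)^{-1}$. This is far below $1/T$ if $Z_2$ has power at frequencies where $f_1$ is very small.

An autoregression can have a very low spectral floor only if it is persistent, and persistence makes its marginal variance hard to estimate. For example, if $f(\omega)\approx\delta^{2q-1}(\delta+|\omega|)^{-2q}$, the floor is $\delta^{2q-1}$ and the sample variance has squared error about $1/(T\delta)$. With $p$ variances and about $p^2$ mixing coefficients, one might hope for total error
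$$T^{-1}\left(p/\delta+p^2\delta^{2q-1}\right).$$
The minimum over $\delta$ is of order $p^{1+1/(2q)}/T$.

To approach this value, every series must have power where each of the others has almost none, although each has only $q$ roots. We will spend most of the roots on a common low floor. The remaining roots create a few weak, narrow peaks whose positions identify the series.

## 3 Methodology

Let $[p]=\{1,\dots,p\}$, with $p\ge2$, and let $q\ge1$. For a function of frequency, $\int h$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. The $n\times n$ Toeplitz matrix with symbol $h$ is $\Gamma_n(h)$. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. A *filter* is a nonzero $\phi\in\mathbb R^{q+1}$. We put $\phi(\omega)=\sum_{l=0}^q\phi_le^{\mathrm il\omega}$ and $(\phi*Y)_t=\sum_l\phi_lY_{t-l}$.

Let $\mathcal F_q$ consist of all $f$ with $\int f=1$ such that $1/f$ is a strictly positive cosine polynomial of degree at most $q$. These are the spectral densities of the stationary AR($q$) processes with unit variance. By the Fejér–Riesz theorem,
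$$f(\omega)=\sigma^2\prod_{i=1}^q|e^{\mathrm i\omega}-z_i|^{-2},\tag{1}$$
where the *roots* $z_i$ lie in the open unit disc, are closed under conjugation, and may be zero. Define
$$\kappa_f(\omega)=1+\sum_{i=1}^q\frac{1-|z_i|^2}{|e^{\mathrm i\omega}-z_i|^2}.$$

We observe $Y_1,\dots,Y_T\in\mathbb R^p$ with
$$WY_t=Z_t,\qquad \Omega=W^{\mathrm T}W.$$
The components of $Z$ are independent, centered, stationary Gaussian series with spectral densities $g_1,\dots,g_p\in\mathcal F_q$. The matrix $W$ belongs to the set $\mathcal W$ of matrices with all singular values in $[1/2,2]$. This is the model of Ghosh et al. (2025) for one period, with no sparsity in either the Cholesky factor or the rotation.

For a *configuration* $\mathbf f=(f_1,\dots,f_p)\in\mathcal F_q^p$, define
$$\Theta(\mathbf f)=\{(W,\mathbf g)\in\mathcal W\times\mathcal F_q^p:\ f_j/2\le g_j\le2f_j,\ j\in[p]\},$$
$$R_T(\mathbf f)=\inf_{\hat\Omega}\sup_{\Theta(\mathbf f)}\mathrm E\|\hat\Omega-\Omega\|_{\mathrm F}^2 .$$
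The infimum includes estimators that use $\mathbf f$, so a lower bound on $R_T(\mathbf f)$ applies to every procedure. The risk will be described by
$$\tau_j=\int f_j^2,\qquad a_{jk}=\int\frac{f_k}{f_j},\qquad a=\min_{j\ne k}a_{jk},\qquad \mu=\sup_\omega\sum_{j=1}^p\kappa_{f_j}(\omega),$$
$$V(\mathbf f)=\sum_j\tau_j+\sum_{j\ne k}\frac1{1+a_{jk}} .$$
Here $\tau_j\ge1$ measures persistence, $a_{jk}$ measures separation, and $\mu$ measures how strongly roots crowd near any one frequency.

### 3.1 Specification of the latent spectra

Fix integers $d,m\ge1$ with $r=q-2md\ge d$, and a width $w\in(0,1/2]$. Put $n_0=\lceil p^{1/m}\rceil$ and label the series by $p$ distinct points $j=(j_1,\dots,j_m)$ of $\{0,\dots,n_0-1\}^m$.

- *Common factor.* Let
$$\delta=\tfrac12w^{(4d-1)/(4r-1)},\qquad P(\omega)=1+\{\sin(\omega/2)/\delta\}^{2r}.$$
Thus $1/P$ is a low-pass spectrum of Butterworth type.

- *Peak positions.* Let $u_{jl}\in[0,1)$ be the number whose base-$n_0$ digits are the $m-1$ coordinates of $j$ other than $j_l$, with $u_{jl}=0$ if $m=1$. Put
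$$\omega_{jl}=\frac\pi2+\frac{\pi}{8m}\Big\{2(l-1)+\frac{j_l+u_{jl}/2}{n_0}\Big\},\qquad l\in[m].$$

- *Spectra.* With normalizing constants $c_j$, let
$$f_j=\frac{c_j}{PL_j},\qquad L_j(\omega)=\prod_{l=1}^m\prod_{\pm}\big|e^{\mathrm i\omega}-(1-w)e^{\pm\mathrm i\omega_{jl}}\big|^{2d}.\tag{2}$$

The cosine polynomial $PL_j$ has degree $q$, so $f_j\in\mathcal F_q$.

### 3.2 Estimation

Let $n=T-q$ and
$$\hat\Sigma=\frac1n\sum_{t=q+1}^TY_tY_t^{\mathrm T},\qquad M_\phi=\frac1n\sum_{t=q+1}^T(\phi*Y)_t(\phi*Y)_t^{\mathrm T}.$$
Let $\hat\lambda_1(\phi)\le\hat\lambda_2(\phi)$ be the two smallest eigenvalues of $\hat\Sigma^{-1}M_\phi$. Let $v(\phi)$ be an eigenvector for $\hat\lambda_1(\phi)$, scaled so that $v^{\mathrm T}\hat\Sigma v=1$. Such eigenvectors are a standard tool in source separation (Stone, 2001). If a step below is not well defined, the estimator is set to $I$.

**Estimator with unknown spectra.**

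1. For $i=1,\dots,p$, call $\phi$ admissible if $|v(\phi)^{\mathrm T}\hat\Sigma v_l|\le1/2$ for all $l<i$. Choose an admissible filter whose ratio $\hat\lambda_2/\hat\lambda_1$ is at least half the supremum over admissible filters. Let $v_i$ be its eigenvector.
2. Let $\hat\Omega$ be $\sum_iv_iv_i^{\mathrm T}$, with all eigenvalues above $4$ replaced by $4$.

**Estimator with a known configuration.** Let $\phi_j$ be a filter with $|\phi_j|^2=1/f_j$. For $b\neq0$, let $F_j(b)$ be the positive multiple $x$ of $M_{\phi_j}^{-1}b$ with $x^{\mathrm T}\hat\Sigma x=1$. Call $H\in\mathcal W$ feasible if $|v(\phi_j)^{\mathrm T}H^{-1}e_j|\ge1/2$ for all $j$. Let $\tilde W$ minimize
$$Q(H)=\sum_j\|H^{\mathrm T}e_j-F_j(H^{-1}e_j)\|^2$$
over feasible $H$, and put $\tilde\Omega=\tilde W^{\mathrm T}\tilde W$. Up to scaling, the equations $Q(H)=0$ are the quasi-likelihood equations of Pham and Garat (1997).

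## 4 Minimax convergence

We use two conditions, in which $a_0$ and $C_0$ are sufficiently large absolute constants.

**(B1)** Separation: $a\ge a_0$.

**(B2)** Length of the record: $T\ge C_0\,q\mu\log^2\mu$.

The first result gives the risk of every separated configuration.

**Theorem 1.** *Under* (B1) *and* (B2),
$$c\,V(\mathbf f)/T\le R_T(\mathbf f)\le C\,V(\mathbf f)/T .$$
*The upper bound is attained by $\tilde\Omega$. The lower bound requires only* (B2).

When the separation is strong, the configuration need not be known.

**Proposition 1.** *Under* (B1) *and* (B2),
$$\sup_{\Theta(\mathbf f)}\mathrm E\|\hat\Omega-\Omega\|_{\mathrm F}^2\le\frac CT\Big(\sum_j\tau_j+\frac{pq\mu\log^2\mu}{a}\Big).$$

The next theorem limits the gain for all configurations, separated or not.

**Theorem 2.** *Let $\mathbf f\in\mathcal F_q^p$ be arbitrary and let $T\ge\max(p,q+1)$.*

(a) *$R_T(\mathbf f)\ge c_q\,p^{1+1/(2q)}/T$, where $c_q>0$ depends only on $q$.*

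(b) *If $q\le3$, then $R_T(\mathbf f)\ge c\,p^2/(T\log^2p)$.*

(c) *$V(\mathbf f)\ge c\,p^{1+1/(2q)}$. Hence, under* (B2), *part* (a) *holds with an absolute constant.*

The spectra (2) show that part (b) fails from order four onward, and that the exponent $1/(2q)$ is asymptotically exact.

**Theorem 3.**

(a) *For all $q\ge4$ and $p\ge2$ there is $\mathbf f\in\mathcal F_q^p$ such that*
$$R_T(\mathbf f)\le C\,p^{1+6/(4q-9)}/T\qquad\text{for all }T\ge Cq^3p^2\log^2(pq).$$

(b) *For every $\eta>0$ there are $q_\eta$ and $C_\eta$ with the following property. For all $q\ge q_\eta$ and $p\ge2$ there is $\mathbf f\in\mathcal F_q^p$ such that*
$$R_T(\mathbf f)\le\sup_{\Theta(\mathbf f)}\mathrm E\|\hat\Omega-\Omega\|_{\mathrm F}^2\le C_\eta\,p^{1+(1+\eta)/(2q)}/T$$
*for all $T\ge C_\eta\,q^3p^{1+(1+\eta)/(2q)}\log^2(pq)$.*

*In both parts,* (B1) *and* (B2) *hold in the stated range.*

Two consequences follow directly.

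*Length of record needed for consistency.* Fix $q$ and let $p\to\infty$. Since $R_T$ is nonincreasing in $T$, Theorem 2(a) shows that $R_T(\mathbf f)\to0$ requires $T/p^{1+1/(2q)}\to\infty$, whatever the spectra. If $q\ge q_\eta$, a record of length $O(p^{1+(1+\eta)/(2q)}\log^2p)$ suffices for the spectra of Theorem 3(b). Independent data require $T/p^2\to\infty$.

*Order needed for the diagonal rate.* Take $\eta=1$ and $q=\lceil\max(q_1,\log p)\rceil$. The spectra of Theorem 3(b) then give $R_T(\mathbf f)\asymp p/T$ for $T\ge Cp\log^5p$. This is the rate for independent data when $\Omega$ is known to be diagonal. Conversely, if some configuration has $R_T(\mathbf f)\le Kp/T$ for all large $T$, then Theorem 2(c) gives $q\ge c_K\log p$.

Table 1 lists the proved exponents for the orders fitted by Ghosh et al. (2025). The value $2$ is attained by white noise.

| $q$ | 2, 3 | 4 | 5 | 6 | 7 | 8 |
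|---|---|---|---|---|---|---|
| Lower bound, all spectra | 2 | 9/8 | 11/10 | 13/12 | 15/14 | 17/16 |
| Upper bound, favorable spectra | 2 | 13/7 | 17/11 | 7/5 | 25/19 | 29/23 |

*Table 1: Exponent of $p$ in $TR_T(\mathbf f)$ for large $T$, ignoring logarithms.*

## 5 Discussion

Latent autoregressive structure can do most of the work usually assigned to sparsity, and the order $q$ determines how much. The gain requires spectra that come close to zero. Suppose that $q$ is fixed and the partial autocorrelations stay in a fixed compact subset of $(-1,1)^q$, as in Condition (A3) of Ghosh et al. (2025). Then the spectra are bounded below, and Lemma 2 gives a lower bound of order $p^2/T$ for every configuration. Within that condition, only the logarithm in their dense rate can be removed.

For two periods with common latent spectra, our estimators can be applied to each period separately. The upper bounds then hold for the change $\Omega_2-\Omega_1$, with $T$ the length of the shorter period. We do not claim matching lower bounds for the change.

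Theorem 3 concerns designed spectra, and we do not assert that economic series resemble them. Theorem 1 gives the gain for any other separated configuration. It remains open whether the posterior of Ghosh et al. (2025) attains these rates. The exact exponent for a given $q\ge4$ and the efficient computation of our estimators are also open.

## References

Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. *Ann. Statist.* 46, 2094–2124.

Doron, E., Yeredor, A. and Tichavský, P. (2007). Cramér–Rao-induced bound for blind separation of stationary parametric Gaussian sources. *IEEE Signal Process. Lett.* 14, 417–420.

Ghosh, S., Roy, A., Roy, A. and Ghosal, S. (2025). Detecting impact of the Great Recession on macroeconomic indicators. arXiv:2512.04444.

Levin, B. Ja. (1980). *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society.

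Pham, D. T. and Garat, P. (1997). Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. *IEEE Trans. Signal Process.* 45, 1712–1725.

Porat, B. (1987). Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average processes. *J. Time Ser. Anal.* 8, 205–220.

Roy, A., Roy, A. and Ghosal, S. (2024). Bayesian learning of relational graphs in semiparametric high-dimensional time series. arXiv:2403.04915.

Stone, J. V. (2001). Blind source separation using temporal predictability. *Neural Comput.* 13, 1559–1574.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, B., Hao, S. and Yao, Q. (2022). Blind source separation over space. arXiv:2201.02023.

## A Appendix

### A.1 Spectral identities

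We repeatedly use the elementary estimate $|e^{\mathrm i\omega}-(1-x)e^{\mathrm i\vartheta}|\asymp x+|\omega-\vartheta|$, valid for $0\le x\le1$ and $|\omega-\vartheta|\le\pi$.

**Lemma 1.** *Let $f\in\mathcal F_q$ and $L\ge q$. Let $\psi_0,\dots,\psi_L\in\mathbb R^{L+1}$ be orthonormal for the inner product $\int\psi\overline{\psi'}f$. Then*
$$f(\omega)\sum_{l=0}^L|\psi_l(\omega)|^2=\max_{0\ne\phi\in\mathbb C^{L+1}}\frac{|\phi(\omega)|^2f(\omega)}{\int|\phi|^2f}=L-q+\kappa_f(\omega).$$

*Proof.* The first equality follows from the Cauchy–Schwarz inequality. For the second, put $z_{q+1}=\dots=z_{L+1}=0$. The classical Takenaka–Malmquist functions
$$\frac{(1-|z_i|^2)^{1/2}}{1-\bar z_iz}\prod_{l<i}\frac{z-z_l}{1-\bar z_lz},\qquad i\in[L+1],$$
are orthonormal on the unit circle. They span the functions $R(z)/\prod_i(1-\bar z_iz)$ with $R$ a polynomial of degree at most $L$. The maximum is therefore the sum of their squared moduli at $z=e^{\mathrm i\omega}$, which is $L-q+\kappa_f(\omega)$. ∎

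Since $\int\kappa_f=q+1$, we have $\mu\ge p(q+1)$. The extremal formula gives $\kappa_{g_j}\le4\kappa_{f_j}$ on $\Theta(\mathbf f)$. Applying it to $f_j^2/\tau_j\in\mathcal F_{2q}$ with $\phi(\omega)\equiv1$ gives
$$\|f_j\|_\infty^2\le2\mu\tau_j.\tag{3}$$

### A.2 Two general lower bounds

Throughout this subsection, $T\ge\max(p,q+1)$.

We use the following form of Assouad's argument. Let $\mathcal G$ contain at least three quarters of the points of $\{\pm1\}^N$. Suppose that the laws indexed by any two neighboring points of $\mathcal G$ have Kullback–Leibler divergence at most $1/2$. Then, under the uniform prior on $s\in\mathcal G$, the quadratic Bayes risk for $(\epsilon_is_i)_{i\le N}$ is at least $\frac14\sum_i\epsilon_i^2$. Indeed, at least $2^{N-2}$ edges in direction $i$ have both ends in $\mathcal G$. On each such edge, Pinsker's inequality bounds the total variation distance by $1/2$, so the two risks for coordinate $i$ sum to at least $\epsilon_i^2$.

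To verify the size of $\mathcal G$, we use a standard fact (Vershynin, 2018, Section 4.4). A $k\times k$ matrix with independent centered entries bounded by $\epsilon$ has operator norm at most $C\epsilon\sqrt k$ with probability at least $3/4$. The same holds for a symmetric matrix whose entries on and above the diagonal have these properties.

**Lemma 2.** *We have*
$$R_T(\mathbf f)\ge c\sum_{j\ne k}\frac1{T+(T+\mu)a_{jk}}\qquad\text{and}\qquad R_T(\mathbf f)\ge\frac{cp}T\sum_j\min_\omega f_j .$$

*Proof.* Put $b_{jk}=\operatorname{tr}\{\Gamma_T(f_j)^{-1}\Gamma_T(f_k)\}$. Since $\Gamma_T(f_j)\succeq(\min f_j)I$, we have $b_{jk}\le T/\min f_j$. Lemma 1 with $L=T-1$ gives
$$b_{jk}=\int(T-1-q+\kappa_{f_j})\frac{f_k}{f_j}\le(T+\mu)a_{jk}.$$
As $\min f_j\le1$, it suffices to prove that $R_T(\mathbf f)\ge c\sum_{j\ne k}(T+b_{jk})^{-1}$.

Averaging over subsets yields $J\subset[p]$ such that the pairs with $j\in J$, $k\notin J$ carry at least a quarter of this sum. Take $\mathbf g=\mathbf f$ and $W=I+B$, where
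$$B_{jk}=c_1s_{jk}(T+b_{jk})^{-1/2}\qquad(j\in J,\ k\notin J),$$
and all other entries vanish. For small $c_1$, at least three quarters of the sign patterns satisfy $\|B\|_{\rm op}\le1/2$, and hence $W\in\mathcal W$.

For $k\notin J$ we observe $Z_k$, and for $j\in J$ we observe $Z_j-\sum_kB_{jk}Z_k$. Conditioning on the former series shows that flipping $s_{jk}$ gives divergence $2B_{jk}^2b_{jk}\le2c_1^2$. Finally, $\Omega_{jk}=B_{jk}$ for $j\in J$, $k\notin J$. Assouad's argument completes the proof. ∎

Call $h$ a *perturbation* of $f\in\mathcal F_q$ if $0\le h\le1$ and $h/f$ is a nonzero cosine polynomial of degree at most $q$.

**Lemma 3.** *Partition $[p]$ into groups, with group $b$ of size $p_b$. Suppose that $f^{(b)}\in\mathcal F_q$ satisfies $2/3\le f_j/f^{(b)}\le3/2$ for all $j$ in group $b$, and let $h_b$ be a perturbation of $f^{(b)}$. Then*
$$R_T(\mathbf f)\ge c\sum_b\frac{p_b^2\,(\int h_bf^{(b)})^2}{T\int h_b^2+q+p_b}.$$

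*Proof.* We use block diagonal $W$ and independent priors for the groups. The Bayes risks for the diagonal blocks of $\Omega$ then add, so it suffices to treat one group. Write $f,h$ for $f^{(b)},h_b$, and put $\alpha=\int hf$.

For a symmetric $p_b\times p_b$ matrix $S$ with $0\preceq S\preceq I/3$, consider the Gaussian series with spectral density matrix $f(I+hS)^{-1}$. Write $S=O\operatorname{diag}(x_j)O^{\mathrm T}$ with $O$ orthogonal, and let $\nu(x)=\int f/(1+xh)\in[3/4,1]$. This series belongs to the model, with
$$W=\operatorname{diag}\{\nu(x_j)^{-1/2}\}O^{\mathrm T},\qquad g_j=\frac f{(1+x_jh)\nu(x_j)}\in\mathcal F_q .$$
Since $3/4\le g_j/f\le4/3$, the constraints of $\Theta(\mathbf f)$ are met.

The precision matrix is $\chi(S)$, where $\chi=1/\nu$ satisfies $\chi'\ge\alpha/2$ on $[0,1/3]$. Extend $\chi^{-1}$ to a $(2/\alpha)$-Lipschitz function on $\mathbb R$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm, as one sees by expanding in the two eigenbases. Thus any symmetric estimator of $\chi(S)$ yields an estimator of $S$ with at most $2/\alpha$ times the error.

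Next, transform each coordinate series by $\psi_0,\dots,\psi_{T-1}$ from Lemma 1, with $L=T-1$. The covariance matrix $\Gamma_S$ of the transformed data has blocks $\int\psi_l\overline{\psi_{l'}}f(I+hS)^{-1}$, and $\frac34I\preceq\Gamma_S\preceq I$. The divergence between the laws for $S$ and $S'$ is therefore at most $C\|\Gamma_S-\Gamma_{S'}\|_{\mathrm F}^2$. By Bessel's inequality and Lemma 1,
$$\begin{aligned}\|\Gamma_S-\Gamma_{S'}\|_{\mathrm F}^2&\le\int(T-1-q+\kappa_f)\,\|(I+hS)^{-1}-(I+hS')^{-1}\|_{\mathrm F}^2\\&\le\Big(T\int h^2+q+1\Big)\|S-S'\|_{\mathrm F}^2 .\end{aligned}$$

Take $S=I/6+\epsilon s$, where $s$ is a symmetric sign matrix and $\epsilon=c_1(T\int h^2+q+p_b)^{-1/2}$. For small $c_1$, at least three quarters of the patterns satisfy $\|\epsilon s\|_{\rm op}\le1/6$, and neighboring patterns among them have divergence at most $1/2$. The Bayes risk for the precision matrix is thus at least $c\alpha^2p_b^2\epsilon^2$. ∎

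### A.3 Proof of Theorem 2

The following lemma finds a root near which a fixed share of the spectral mass lies.

**Lemma 4.** *Every $f\in\mathcal F_q$ has a root $(1-\Delta)e^{\mathrm i\vartheta}$, with $0<\Delta\le1$, such that:*

(i) *$f\ge c_q/\Delta$ on $J=[\vartheta-\Delta,\vartheta+\Delta]$;*

(ii) *$\sigma^2$, $\min f$ and all the numbers $1-|z_l|$ are at least $c_q\Delta^{2q-1}$;*

(iii) *$f$ has a perturbation $h$ with $\int hf\ge c_q$ and $\int h^2\le\Delta$;*

(iv) *if $q\le3$, every nonreal root $z$ satisfies $1-|z|\ge c\Delta$.*

*Proof.* Let $D_l(\omega)=|e^{\mathrm i\omega}-z_l|$, and let $\mathcal A_i$ be the set of frequencies at which $D_i=\min_lD_l$. Choose $i$ with $\int f1_{\mathcal A_i}\ge1/q$ and write $z_i=(1-\Delta)e^{\mathrm i\vartheta}$. A zero root is assigned argument $0$.

(i) Let $\omega\in\mathcal A_i$ and $\omega'\in J$. Then $D_i(\omega')\le2\Delta$, and $D_l(\omega')\le2\Delta+|z_i-z_l|\le4D_l(\omega)$ for every $l$. Hence
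$$f(\omega)\le16^qf(\omega')\Delta^2/D_i(\omega)^2.$$
Integrate over $\mathcal A_i$ and use $\int D_i^{-2}=(1-|z_i|^2)^{-1}\le1/\Delta$.

(ii) Some $\omega'\in J$ has circular distance at least $\Delta/(2q)$ from the arguments of all the roots. At this point, $c_q/\Delta\le f(\omega')\le C_q\sigma^2\Delta^{-2q}$, which bounds $\sigma^2$ below. Since $D_l\le2$, we also have $\min f\ge4^{-q}\sigma^2$ and $1=\int f\ge4^{1-q}\sigma^2/(1-|z_l|^2)$.

(iii) Take $h(\omega)=\frac12\Delta^2\{D_i(\omega)^{-2}+D_i(-\omega)^{-2}\}$. By (1), this is a perturbation, and $\int h^2\le\int h\le\Delta$. Since $h\ge1/8$ on $J$, part (i) gives $\int hf\ge c_q$.

(iv) Only one case needs proof: $z_i$ is real, and the other roots are $(1-x)e^{\pm\mathrm i\theta}$ with $0<\theta<\pi$ and $x<\Delta$. After shifting frequency by $\pi$ if necessary, assume that $\vartheta=0$. One of the points $\omega'\in\{0,\Delta\}$ satisfies $|\omega'-\theta|\ge(\Delta+\theta)/3$. Both nonreal roots are then at distance at least $c(\Delta+\theta)$ from $e^{\mathrm i\omega'}$, so
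$$c/\Delta\le f(\omega')\le C\sigma^2\Delta^{-2}(\Delta+\theta)^{-4}.$$
For $|\omega-\theta|\le x$, it follows that
$$f(\omega)\ge c\sigma^2x^{-2}(\Delta+\theta)^{-4}\ge c\Delta/x^2.$$
Since $\int f=1$, we obtain $x\ge c\Delta$. ∎

Let $\Delta_j$ be the value of $\Delta$ for $f_j$.

*Proof of* (a). Combine Lemma 2, Lemma 3 with singleton groups, and Lemma 4. This gives
$$R_T(\mathbf f)\ge c_q\sum_j\Big(\frac1{T\Delta_j+1}+\frac{p\Delta_j^{2q-1}}T\Big).$$
If $\Delta_j\ge p^{-1/(2q)}$, the second term is at least $p^{1/(2q)}/T$. Otherwise the first is at least $p^{1/(2q)}/(2T)$, because $T\ge p$. ∎

*Proof of* (b). Partition the open disc into polar rectangles such that any two points $z,z'$ of one cell satisfy $|z-z'|\le(1-|z|)/40$. This can be done so that, for $0<u\le1/2$, at most $C/u$ cells meet $\{|z|\le1-u\}$ and at most $C\log(1/u)$ cells meet $[-1+u,1-u]$.

Suppose that the real roots and the upper half-plane roots of two densities can be matched cell by cell. By (1) and normalization, the ratio of the densities is at most $(41/39)^6<3/2$ and at least the reciprocal of this number.

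Make each $j$ with $\Delta_j\le1/p$ a singleton group. Group the other indices by the dyadic interval $(u,2u]$ containing $\Delta_j$, and by the cells of their real and upper half-plane roots. For a given $u$, Lemma 4 shows that all roots satisfy $1-|z|\ge cu^5$, and that nonreal roots satisfy $1-|z|\ge cu$. There is at most one nonreal pair. The number of groups for this $u$ is therefore at most
$$C\{\log^3(1/u)+u^{-1}\log(1/u)\}\le Cu^{-1}\log(1/u).$$

In each group, take any member as $f^{(b)}$ and take $h_b$ from Lemma 4(iii). Summing over dyadic $u\ge1/(2p)$ and adding the singletons gives $\sum_b\int h_b^2\le C\log^2p$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$R_T(\mathbf f)\ge\frac{c\,(\sum_bp_b)^2}{\sum_b(T\int h_b^2+4p_b)}\ge\frac{cp^2}{T\log^2p}.\qquad∎$$

*Proof of* (c). Cartan's lemma (Levin, 1980, Chapter I) states that $\{z:\prod_{i\le q}|z-z_i|\le H^q\}$ can be covered by discs whose radii sum to at most $2eH$. Hence, for $f\in\mathcal F_q$, the set $\{f>u\}$ has normalized measure at most $C(\sigma^2/u)^{1/(2q)}$. Let $\tau=\int f^2$. Integrating over $0<u<2\tau$ gives
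$$1=\int f\le\int\min(f,2\tau)+\frac{\int f^2}{2\tau}\le C\sigma^{1/q}\tau^{1-1/(2q)}+\frac12 .$$
Since $\min f\ge4^{-q}\sigma^2$, it follows that $\tau^{1-1/(2q)}(\min f)^{1/(2q)}\ge c$. Now $a_{jk}\le1/\min f_j$, so
$$V(\mathbf f)\ge\frac14\sum_j(\tau_j+p\min f_j)\ge\frac14\sum_j\tau_j^{1-1/(2q)}(p\min f_j)^{1/(2q)}\ge cp^{1+1/(2q)}.$$
The last assertion of (c) follows from the lower bound in Theorem 1, proved next. ∎

### A.4 Proofs of Theorem 1 and Proposition 1

*Lower bound in Theorem 1.* Apply Lemma 3 with singleton groups and $h_j=f_j/\|f_j\|_\infty$. By (3) and (B2), the $j$th term is
$$\frac{\tau_j^2}{T\tau_j+(q+1)\|f_j\|_\infty^2}\ge\frac{c\tau_j}T .$$
Since $\mu\le T$, Lemma 2 supplies the remaining part of $V(\mathbf f)/T$. ∎

For the upper bounds, fix $(W,\mathbf g)\in\Theta(\mathbf f)$. For each $j$, choose $q+1$ filters that are orthonormal in $L^2(g_j)$. Apply them to $Z_j$ at times $q+1,\dots,T$ to obtain an $n\times(q+1)$ matrix $\Xi_j$. Put
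$$\Xi=(\Xi_1,\dots,\Xi_p),\qquad\varepsilon=\|n^{-1}\Xi^{\mathrm T}\Xi-I\|_{\rm op}.$$
Note that $\mathrm E\,\Xi^{\mathrm T}\Xi=nI$. Let $\mathcal E=\{\varepsilon\le\varepsilon_0\}$, where $\varepsilon_0$ is a small absolute constant chosen before $C_0$.

**Lemma 5.** *Under* (B2), *$\mathrm E\varepsilon^2\le Cq\mu(\log^2\mu)/T$ and $\mathrm P(\mathcal E^c)\le C/T$.*

*Proof.* By Lemma 1, $K_j=\mathrm E\,\Xi_j\Xi_j^{\mathrm T}=\Gamma_n(\kappa_{g_j})$. Thus $\operatorname{tr}K_j=n(q+1)$ and $K=\sum_jK_j\preceq4\mu I$.

Let $\Xi'$ be an independent copy of $\Xi$. Then $G=(\Xi+\Xi')/\sqrt2$ and $G'=(\Xi-\Xi')/\sqrt2$ are also independent copies of $\Xi$, and
$$\Xi^{\mathrm T}\Xi-\Xi'^{\mathrm T}\Xi'=G^{\mathrm T}G'+G'^{\mathrm T}G.$$
By Jensen's inequality, $x^2:=\mathrm E\varepsilon^2\le4n^{-2}\mathrm E\|G^{\mathrm T}G'\|_{\rm op}^2$.

Any centered $k\times k$ matrix $X$ with jointly Gaussian entries satisfies
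$$\mathrm E\|X\|_{\rm op}^2\le2(1+\log2k)\max\{\|\mathrm EX^{\mathrm T}X\|_{\rm op},\|\mathrm EXX^{\mathrm T}\|_{\rm op}\};$$
see Tropp (2015, Section 4.1). Apply this to $X=G^{\mathrm T}G'$, conditionally on $G'$.

The first variance matrix is $G'^{\mathrm T}KG'$, whose norm has expectation at most $4\mu n(1+x)$. The second is block diagonal, and its $j$th block is positive semidefinite with trace $U_j=\operatorname{tr}(G'^{\mathrm T}K_jG')$. Each $U_j$ is a nonnegative Gaussian quadratic form, so $\mathrm E\exp\{U_j/(4\mathrm EU_j)\}\le\sqrt2$. Also $\mathrm EU_j=\operatorname{tr}(K_jK)\le4\mu n(q+1)$. Hence $\mathrm E\max_jU_j\le Cq\mu n\log\mu$.

Altogether, $x^2\le C(1+x)q\mu(\log^2\mu)/T$. Under (B2), this forces $x\le2$ and proves the first claim.

For the second, let $\zeta$ be the largest deviation from $1$ among the singular values of $n^{-1/2}\Xi$. Then $\zeta\le\varepsilon\le2\zeta+\zeta^2$, and $\mathrm E\zeta\le x\le\varepsilon_0/6$ when $C_0$ is large. The blocks $\Xi_j$ are independent, and each column has covariance at most $4\mu I$. So the covariance of $\operatorname{vec}\Xi$ has norm at most $4(q+1)\mu$. Since $\zeta$ is an $n^{-1/2}$-Lipschitz function of $\Xi$, Gaussian concentration gives
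$$\mathrm P(\mathcal E^c)\le\mathrm P(\zeta>\varepsilon_0/3)\le e^{-cy},\qquad y=T/(q\mu)\ge C_0\log^2\mu.$$
Finally, $Te^{-cy}\le\mu^2ye^{-cy}\le C$. ∎

Both estimators have loss at most $16p$. The event $\mathcal E^c$ therefore contributes at most $Cp/T\le C\sum_j\tau_j/T$ to either risk, and we work on $\mathcal E$ from now on.

A superscript $Z$ marks a statistic computed from $Z$ in place of $Y$. The eigenvalues $\hat\lambda_i(\phi)$ are unchanged, and $v(\phi)=W^{\mathrm T}v^Z(\phi)$. Expanding $\phi$ in the orthonormal filters gives, simultaneously for all $\phi$,
$$M_\phi^Z=\Lambda^{1/2}(I+N_\phi)\Lambda^{1/2},\qquad\hat\Sigma^Z=I+N_0,\qquad\|N_\phi\|_{\rm op},\ \|N_0\|_{\rm op}\le\varepsilon,\tag{4}$$
where $\Lambda=\operatorname{diag}(\lambda_k)$ and $\lambda_k=\int|\phi|^2g_k$.

Put $\xi_j=|\hat\Sigma^Z_{jj}-1|\le\varepsilon$. The Gaussian fourth-moment formula and Parseval's identity give
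$$\mathrm E\xi_j^2\le\frac2n\int g_j^2\le C\tau_j/T.\tag{5}$$
Write $x_{-j}$ for a vector $x$ with its $j$th coordinate removed. If $x^{\mathrm T}\hat\Sigma^Zx=1$ and $x_j\ge0$, then $\|x\|^2\le2$ and $|x_j^2\hat\Sigma^Z_{jj}-1|\le C\|x_{-j}\|$. Consequently
$$\|x-e_j\|\le C(\xi_j+\|x_{-j}\|).\tag{6}$$

**Lemma 6.** *Assume* (B1) *and work on $\mathcal E$. If $\hat\lambda_2(\phi)/\hat\lambda_1(\phi)\ge a/16$ and $j$ minimizes $\lambda_k$ over $k$, then*
$$\min_\pm\|v^Z(\phi)\mp e_j\|\le C(\xi_j+\varepsilon/\sqrt a)\le C\varepsilon .$$
*The filter $\phi_j$ has ratio at least $a/8$, and its minimizing index is $j$.*

*Proof.* By (4) and the Courant–Fischer theorem, $\hat\lambda_2/\hat\lambda_1$ is within a factor of $2$ of the ratio of the two smallest $\lambda_k$. For $\phi_j$ we have $\lambda_j\le2$ and $\lambda_k\ge a_{jk}/2$, which proves the last assertion.

For the first, rescale $\phi$ so that $\lambda_j=1$. Then $\hat\lambda_1\le2$, and $\lambda_k\ge a/32\ge4$ for $k\ne j$. Put $v=v^Z(\phi)$ and $y=\Lambda^{1/2}v$. By (4), both have norm at most $2$. The $k$th coordinate of the eigenvalue equation reads
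$$(\lambda_k-\hat\lambda_1)v_k=-\lambda_k^{1/2}(N_\phi y)_k+\hat\lambda_1(N_0v)_k .$$
Thus $|v_k|\le2\lambda_k^{-1/2}\{|(N_\phi y)_k|+|(N_0v)_k|\}$ for $k\ne j$, and so $\|v_{-j}\|\le C\varepsilon/\sqrt a$. Now apply (6). ∎

*Proof of Proposition 1.* Suppose that $v_1^Z,\dots,v_{i-1}^Z$ satisfy the bound of Lemma 6 with distinct indices. If $j$ is an unused index, Lemma 6 shows that $\phi_j$ is admissible at step $i$. The chosen filter therefore has ratio at least $a/16$, so $v_i^Z$ satisfies the bound for some index $k$. This index is unused, since otherwise $|v_i^{\mathrm T}\hat\Sigma v_l|\ge1-C\varepsilon>1/2$ for some $l<i$.

By induction, after permuting the $v_i$ and changing signs, the matrix $\hat W$ with rows $v_i^{\mathrm T}$ satisfies
$$\|\hat W-W\|_{\mathrm F}^2\le C\Big(\sum_j\xi_j^2+p\varepsilon^2/a\Big).$$
Capping the singular values of $\hat W$ at $2$ is the Frobenius projection onto a convex set containing $W$. Hence $\|\hat\Omega-\Omega\|_{\mathrm F}\le4\|\hat W-W\|_{\mathrm F}$. The result follows from (5) and Lemma 5. ∎

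*Upper bound in Theorem 1.* By Lemma 6, the true $W$ is feasible on $\mathcal E$. Fix $j$ and put $\beta=W\tilde W^{-1}e_j$, so that $\|\beta\|\le4$. Feasibility of $\tilde W$ and Lemma 6 give $|\beta_j|\ge1/3$. Changing the sign of a row of $\tilde W$ affects neither feasibility, nor $Q$, nor $\tilde\Omega$. We may therefore assume that $\beta_j\ge1/3$.

Write $M=M^Z_{\phi_j}$, and let $M'$ be $M$ without its $j$th row and column. By (4),
$$M_{jj}\le3,\qquad M'\succeq\tfrac14\operatorname{diag}(a_{jk}:k\ne j).\tag{7}$$
Put $\gamma_j=M'^{-1}M_{-j,j}$ and $s=M_{jj}-\gamma_j^{\mathrm T}M'\gamma_j\in(0,3]$. Then $\|\gamma_j\|^2\le12/a$. Listing coordinate $j$ first and setting $u=(1,-\gamma_j)$, block inversion gives
$$sM^{-1}\beta=(u^{\mathrm T}\beta)\,u+s\,(0,M'^{-1}\beta_{-j}).$$
For large $a_0$ we have $u^{\mathrm T}\beta\ge1/4$. Thus $M^{-1}\beta$ is a positive multiple of a vector within distance $48\|\beta-e_j\|/a$ of $u$, while $M^{-1}e_j$ is a positive multiple of $u$. After normalization, and by (6),
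$$\|F_j^Z(\beta)-F_j^Z(e_j)\|\le\frac Ca\|\beta-e_j\|,\qquad\|F_j^Z(e_j)-e_j\|\le C(\xi_j+\|\gamma_j\|).\tag{8}$$

Now $F_j(b)=W^{\mathrm T}F^Z_j(Wb)$. The triangle inequality and the first part of (8) yield
$$\begin{aligned}\|\tilde W-W\|_{\mathrm F}&\le Q(\tilde W)^{1/2}+\frac Ca\|W\tilde W^{-1}-I\|_{\mathrm F}+Q(W)^{1/2}\\&\le2Q(W)^{1/2}+\frac{2C}a\|\tilde W-W\|_{\mathrm F}.\end{aligned}$$
For large $a_0$ the last term can be absorbed. The second part of (8) then gives
$$\|\tilde\Omega-\Omega\|_{\mathrm F}^2\le CQ(W)\le C\sum_j(\xi_j^2+\|\gamma_j\|^2).$$

The vector $\gamma_j$ is the least squares coefficient of $\phi_j*Z_j$ on the series $\phi_j*Z_k$, $k\ne j$. The response is independent of the regressors and has spectral density $g_j/f_j\le2$. Given the regressors, $\|\gamma_j\|^2$ therefore has mean at most $2\operatorname{tr}(M'^{-1})/n$. The second inequality in (7) defines an event that contains $\mathcal E$ and depends only on the regressors. Hence
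$$\mathrm E\big(\|\gamma_j\|^21_{\mathcal E}\big)\le\frac8n\sum_{k\ne j}a_{jk}^{-1}.$$
Together with (5) and (B1), this proves the bound $CV(\mathbf f)/T$. ∎

### A.5 Proof of Theorem 3

**Lemma 7.** *With constants depending only on $d$ and $m$, the spectra* (2) *satisfy*
$$\tau_j\le\frac C\delta,\qquad a_{jk}\ge c\,w^{1-2d}\Big(\frac{\|j-k\|_\infty}{n_0}\Big)^{2d},\qquad\mu\le C\Big(\frac{pq^2}\delta+\frac1w\Big).$$

*Proof.* Let $s\in\{1,2\}$. On $|\omega|\le\pi/3$ we have $L_j\asymp1$. Moreover, $P\le2$ for $|\omega|\le2\delta$, and $P\ge\max\{1,(|\omega|/\pi\delta)^2\}$ on $[-\pi,\pi]$. This region therefore contributes an amount of order $\delta$ to $\int(PL_j)^{-s}$, uniformly in $r$.

On $|\omega|>\pi/3$ we have $P\ge(2\delta)^{-2r}$. The $2m$ points $\pm\omega_{jl}$ are separated by a constant, so $\int L_j^{-s}\le Cw^{1-2ds}$. This region thus contributes at most
$$C(2\delta)^{2rs}w^{1-2ds}\le C\delta.$$
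For $s=2$, the last inequality follows from the definition of $\delta$. For $s=1$, it uses $(4d-1)(2r-1)\ge(2d-1)(4r-1)$, which holds because $r\ge d$. Hence $c_j\asymp1/\delta$ and $\tau_j\le C/\delta$.

The common factor cancels in $f_k/f_j$, so $a_{jk}\asymp\int L_j/L_k$. Choose $l$ with $|j_l-k_l|=\|j-k\|_\infty$. Then $|\omega_{jl}-\omega_{kl}|\ge c\|j-k\|_\infty/n_0$. Consider the interval of length $\pi w/(16m)$ that starts at $\omega_{kl}$ and points away from $\omega_{jl}$. On it, $L_k\le Cw^{2d}$ and $L_j\ge c|\omega_{jl}-\omega_{kl}|^{2d}$. This proves the second bound.

At a complex zero $\omega$ of $P$,
$$\sinh(|\operatorname{Im}\omega|/2)\ge|\operatorname{Im}\sin(\omega/2)|\ge\delta\sin\{\pi/(2r)\}\ge\delta/r .$$
The $r$ roots coming from $P$ therefore satisfy $1-|z|\ge c\delta/r$. They contribute at most $Cr^2/\delta$ to each $\kappa_{f_j}$.

For fixed $l$, the offsets $u_{jl}$ ensure that the $p$ frequencies $\omega_{jl}$ are at least $cn_0^{-m}\ge c/p$ apart. The remaining roots thus contribute to $\sum_j\kappa_{f_j}(\omega)$ at most
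$$C\sum_{l}\sum_j\frac w{w^2+(|\omega|-\omega_{jl})^2}\le C(p+1/w).\qquad∎$$

*Proof of* (a). Take $d=m=1$ and $w=1/(Ap^2)$, where $A$ is a large absolute constant. Then $n_0=p$, $r=q-2$ and $1/\delta\le Cp^{6/(4q-9)}$. Lemma 7 gives $a_{jk}\ge cA(j-k)^2$. So (B1) holds and $\sum_{k\ne j}a_{jk}^{-1}\le C$. Therefore
$$V(\mathbf f)\le Cp^{1+6/(4q-9)},\qquad\mu\le Cq^2p^2.$$
The stated range of $T$ implies (B2), and Theorem 1 applies. ∎

*Proof of* (b). Take $d\ge2$ and $m=2d^2$, so that $r=q-4d^3$. Choose first $d$ and then $q_\eta$ so large that, for all $q\ge q_\eta$,
$$r\ge q/2\ge d\qquad\text{and}\qquad\theta:=\frac{d+2}{(2d-1)r}\le\frac{1+\eta}{2q}.$$
Constants now depend only on $\eta$. Define $w$ by $w^{1-2d}=Aq^4p^{1+2/d}$, with $A$ large. Since $n_0^{2d}\le Cp^{1/d}$, Lemma 7 gives
$$a\ge cAq^4p^{1+1/d},$$
so (B1) holds. Because $(4d-1)/(4r-1)\le d/r$ and $q^{1/q}$ is bounded,
$$1/\delta\le2w^{-d/r}\le Cp^\theta .$$
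Also $1/w\le Cq^2p$. Hence $\tau_j\le Cp^\theta$ and $\mu\le Cq^2p^{1+\theta}$, and the stated range of $T$ implies (B2). Finally,
$$\frac{pq\mu\log^2\mu}a\le Cp^{1+\theta}\,\frac{\log^2(pq)}{qp^{1/d}}\le Cp^{1+\theta}.$$
Proposition 1 now bounds the risk of $\hat\Omega$ by $Cp^{1+\theta}/T\le C_\eta\,p^{1+(1+\eta)/(2q)}/T$. ∎
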